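# State-Uniform Data Assimilation in Matrix Algebras: A Dimension Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeman, Giannakis, Mintz, Ourmazd, and Slawinska discretize Bayesian filtering in an algebra of $L\times L$ matrices and prove consistency for each fixed state as $L\to\infty$. We determine when consistency can be made uniform over states. The setting is a continuous flow on a compact metric space, with a fully supported invariant probability measure that gives no mass to closed orbits. We allow any positive unital representation of observables and any forecast step that conjugates the state by a single matrix and renormalizes. Errors are measured in the worst state, on Lipschitz observables and Lipschitz likelihoods bounded below, over unit lead time. If a proper isolated invariant set contains all equilibria, the least dimension attaining a fixed small error is of exact order $1/\Delta t$, where $\Delta t$ is the sampling interval. This covers flows without equilibria and smooth flows whose equilibria are hyperbolic. Otherwise, every positive tolerance is attained in a dimension independent of $\Delta t$, and this can happen for mixing flows. Both upper bounds are realized by the original projection scheme on suitable subspaces. The same criterion characterizes the quasi-diagonal flows, in the sense of Kishimoto and Robinson, on separable unital commutative $C^*$-algebras.

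## 1. Introduction

Sequential data assimilation alternates between transporting a probability distribution by the dynamics and conditioning it on observations. In quantum mechanical data assimilation (QMDA) [1, 2], both steps are carried out on density operators. One selects an $L$-dimensional subspace of the $L^2$ space of an invariant measure and compresses the Koopman and multiplication operators to it. The resulting matrix mechanical system preserves positivity. Freeman et al. [1] show that, for a fixed state, its forecast and analysis steps converge to the Bayesian ones as $L\to\infty$.

A running filter, however, applies these steps to its own earlier output, which depends on $L$. An error bound valid in every state of the matrix algebra would control the local error however that state was reached. Such bounds are also the usual basis for composing quantum operations. It is therefore natural to ask whether a better basis, or a better approximation of the Koopman operator, would make the convergence in ref. [1] uniform.

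In this paper we show that the answer is decided by a topological property of the flow. For many familiar systems, no fixed dimension gives a small uniform error at all sampling intervals, whichever basis and Koopman matrix are used.

### 1.1. Previous work

The infinite-dimension limits in ref. [1], and in the recent survey [3], rest on strong operator convergence. The computational cost of QMDA is studied in ref. [4]. Unitary approximations of the Koopman operator, such as that of ref. [5], are suggested in ref. [3] as replacements for its compression. Our lower bound covers them.

The closest mathematical work is that of Kishimoto and Robinson [6], continued in ref. [7]. They introduced quasi-diagonal flows on $C^*$-algebras, gave examples, and extended theorems of Voiculescu to this setting. Their work rules out flows on $C(X)$ without equilibria, a case that our Theorem 2.4 contains. We are not aware of an earlier necessary and sufficient condition for flows on $C(X)$, or of a dimension bound in terms of $\Delta t$. Pimsner [8, 9] characterized quasi-diagonality of the crossed products $C(X)\rtimes\mathbb Z$ and $C(X)\rtimes\mathbb R$ by chain recurrence. That is a different property, which holds whenever there is a fully supported invariant probability measure.

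Our constructions adapt several known devices. These are Voiculescu's tridiagonal projection [10], quasi-central approximate units for group actions [11], and the closing of almost periodic orbits [8, 12]. Our comparison of nearby systems at infinite multiplicity is in the spirit of ref. [13].

### 1.2. Contributions

Items 1–3 concern the flows, schemes, and errors specified in Sections 2.1 and 2.2.

1. *Basis-independent lower bound.* If a proper isolated invariant set contains all equilibria, every scheme with sufficiently small worst-case error has $L\ge c/\Delta t$.

2. *Matching construction.* For every such tolerance, the scheme of ref. [1] attains the order $1/\Delta t$ on a suitable subspace.

3. *Completeness of the obstruction.* If no such invariant set exists, suitable projections make that scheme consistent uniformly in both the state and $\Delta t$.

4. *Classification of quasi-diagonal flows.* The same condition decides quasi-diagonality for every continuous flow on a compact metric space.

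These are worst-case statements. They do not assert that a typical run of the filter visits a bad state. The subspaces we construct are adapted to the dynamics, and we do not claim that the kernel methods of ref. [1] produce them.

## 2. Uniform consistency in matrix algebras

### 2.1. Matrix mechanical schemes

Let $\Phi^t$ be a continuous flow on a compact metric space $(X,d)$. Let $\mu$ be a fully supported invariant probability measure giving no mass to closed orbits (Assumption A.1). Write $H=L^2(X,\mu)$ and $U^tf=f\circ\Phi^t$, and let $\pi f$ be multiplication by $f$.

A *scheme* of dimension $L$ and sampling interval $\Delta t\in(0,1]$ is a pair $(\theta,T)$. Here $\theta:C(X)\to\mathbb M_L$ is linear, positive, and unital, and $T\in\mathbb M_L$. A density matrix $\rho$ encodes the probability measure $\nu_\rho(f)=\operatorname{tr}(\rho\,\theta(f))$. The state after $n$ forecast steps, and the state after conditioning on a likelihood $0\le e\le1$, are
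$$
\rho_n=\frac{T^{*n}\rho T^n}{\operatorname{tr}(T^{*n}\rho T^n)},\qquad
\rho|_e=\frac{\sqrt{\theta(e)}\,\rho\sqrt{\theta(e)}}{\operatorname{tr}(\rho\,\theta(e))}.
$$

The *projected scheme* of a finite-rank orthogonal projection $\Pi$ is given on $\operatorname{ran}\Pi$ by
$$
\theta(f)=\Pi(\pi f)\Pi,\qquad T=\Pi U^{\Delta t}\Pi .
$$
This is the scheme of ref. [1]. Remark B.3 covers the variant used in its experiments, where $\theta(\sqrt e)$ replaces $\sqrt{\theta(e)}$.

### 2.2. Worst-case errors

Let $\Lambda$ be the set of 1-Lipschitz functions from $X$ to $[0,1]$. Define
$$
\begin{aligned}
\mathcal E_{\rm f}&=\sup\big|\nu_{\rho_n}(f)-\nu_\rho(U^{n\Delta t}f)\big|,\\
\mathcal E_{\rm a}&=\sup\big|\nu_{\rho|_e}(f)-\nu_\rho(ef)/\nu_\rho(e)\big|,\\
\mathcal E_0&=\inf_\rho\,\sup_{f\in\Lambda}\Big|\nu_\rho(f)-\int f\,d\mu\Big|.
\end{aligned}
$$
The first two suprema run over all density matrices $\rho$, all $f\in\Lambda$, all $n\ge0$ with $n\Delta t\le1$, and all $e\in\Lambda$ with $e\ge\frac12$. We set $\mathcal E_{\rm f}=1$ if $T$ is singular. The *error* of the scheme is $\max\{\mathcal E_{\rm f},\mathcal E_{\rm a},\mathcal E_0\}$.

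Thus each step is compared with the exact Bayesian step applied to the measure that the state encodes. The term $\mathcal E_0$ requires that the invariant measure be representable, which excludes a scheme that merely sits at an equilibrium. It vanishes for projected schemes with $\Pi\mathbf 1=\mathbf 1$.

### 2.3. Dimension dichotomy

A compact invariant set $S\subseteq X$ is *isolated* if it is the largest invariant subset of some neighborhood of $S$ in $X$ [14]. Both $\varnothing$ and $X$ are isolated. Our criterion is:

> **(C)** The only isolated invariant set containing all equilibria is $X$.

In particular, (C) fails if there are no equilibria.

**Theorem 2.1.** *Suppose that Assumption A.1 holds and (C) fails. There are $\varepsilon_0,c>0$, depending only on the system, such that for every $\Delta t\in(0,1]$, every scheme with error at most $\varepsilon_0$ satisfies $L\ge c/\Delta t$.*

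*Proof.* See Appendix B. ∎

**Theorem 2.2.** *Suppose that Assumption A.1 holds.*

*(a) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for each $\Delta t\in(0,1]$, some projected scheme with $\Pi\mathbf 1=\mathbf 1$ and $L\le C_\varepsilon/\Delta t$ has error at most $\varepsilon$.*

*(b) If (C) holds, there are finite-rank projections $\Pi_j$, fixing $\mathbf 1$ and converging strongly to the identity, whose projected schemes have errors tending to zero uniformly in $\Delta t\in(0,1]$.*

*Proof.* See Appendices C.3 and C.4. ∎

At any fixed small tolerance, the least dimension is therefore bounded in $\Delta t$ under (C), and of exact order $1/\Delta t$ otherwise.

The idea of the lower bound is as follows. Accuracy forces the forecast step to be nearly unitary. Away from equilibria, multiplication by a function oscillating along the flow raises the frequency of a state. Isolation lets us move the state away from the equilibria and repeat this without loss. The frequencies must then extend through the whole Nyquist band, whose length is $2\pi/\Delta t$.

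The obstruction can also be stated directly for the operators $\pi_Lf=\Pi(\pi f)\Pi$ and $U_L^{(t)}=\Pi U^t\Pi$ of ref. [1].

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, there is $c_1>0$ such that every finite-rank projection $\Pi$ fixing $\mathbf 1$ satisfies*
$$
\sup_{f\in\Lambda}\|\pi_L(f^2)-(\pi_Lf)^2\|\ge c_1
\quad\text{or}\quad
\sup_{0\le t\le1}\|\Pi-U_L^{(t)}U_L^{(t)*}\|\ge c_1 .
$$

*Proof.* See Appendix C.5. ∎

In the first case, some state reports a variance that is too small by $c_1$. In the second, the forecast operation loses trace $c_1$ on some state. The constant depends on neither the dimension nor the basis.

### 2.4. Quasi-diagonal flows

Following ref. [6], the flow on $C(X)$ is *quasi-diagonal* if it has a faithful nondegenerate covariant representation $(\pi,U)$ with the following property. Given $\delta>0$, finitely many functions $f$, and finitely many vectors $v$, there is a finite-rank projection $P$ such that
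$$
\|[P,\pi f]\|\le\delta,\qquad \|v-Pv\|\le\delta,\qquad \sup_{|t|\le1}\|[P,U^t]\|\le\delta .
$$

**Theorem 2.4.** *A continuous flow on a nonempty compact metric space $X$ induces a quasi-diagonal flow on $C(X)$ if and only if (C) holds.*

*Proof.* See Appendix C.5. ∎

### 2.5. Forecasting with two Kraus operators

The use of a single forecast matrix cannot be dropped from Theorem 2.1.

**Proposition 2.5.** *Under Assumption A.1, for every $\varepsilon>0$ there are $h>0$, a positive unital map $\theta:C(X)\to\mathbb M_L$, and a unitary $V\in\mathbb M_L$ such that the forecast step*
$$
\rho\mapsto(1-\Delta t/h)\,\rho+(\Delta t/h)\,V^*\rho V
$$
*gives error at most $\varepsilon$ for all $\Delta t\le h$.*

*Proof.* See Appendix C.5. ∎

## 3. Flows with hyperbolic equilibria

Suppose that $X$ is a compact invariant set of a $C^1$ vector field, that Assumption A.1 holds, and that all equilibria in $X$ are hyperbolic. There are then finitely many of them, and by the Hartman–Grobman theorem they form an isolated invariant set. This set is $\mu$-null, so it differs from $X$. Hence (C) fails and the optimal dimension has order $1/\Delta t$.

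This applies to irrational flows on tori, to Anosov flows, and to periodically forced systems, none of which have equilibria. It also applies to the Lorenz 63 system at the standard parameters, whose three equilibria are hyperbolic. There $X$ may be the support of any invariant measure giving no mass to closed orbits. The conclusion holds even when $X$ contains the origin, so that the obstruction for flows without equilibria is unavailable.

## 4. Hamiltonian flows and a mixing example

**Hamiltonian flows.** Suppose that the flow has a continuous first integral $E$ whose local minima are all equilibria. Then (C) holds.

Indeed, suppose that $S\ne X$ is isolated and contains the equilibria, and put $a=\inf_{X\setminus S}E$. Then $\{E<a\}\subseteq S$. A point with $E=a$ is either a local minimum or a limit of points with $E<a$, so $\{E\le a\}\subseteq S$. By compactness, for small $\eta>0$ the invariant set $\{E\le a+\eta\}$ lies in an isolating neighborhood of $S$. It therefore lies in $S$, contradicting the definition of $a$.

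Thus every smooth Hamiltonian flow on a closed symplectic manifold is quasi-diagonal. This agrees with the matrix models that Toeplitz quantization provides on quantizable Kähler manifolds [15].

**A mixing flow.** Let $X$ be the space of 1-Lipschitz functions $x:\mathbb R\to[-1,1]$, with locally uniform convergence and the translation flow. The sets $aX$, $0\le a\le1$, are compact and invariant, and they vary continuously in the Hausdorff metric. If $S$ is isolated and contains the equilibrium $0$, then $\{a:aX\subseteq S\}$ is nonempty, closed, and open in $[0,1]$. Hence $S=X$, and (C) holds.

To define $\mu$, take a unit-rate Poisson process $\{t_j\}$ with independent marks $x_j$ drawn from a fully supported law on $X$. Let $b(s)$ be the distance from $s$ to $\{t_j\}$, and set
$$
x(s)=\max\{-b(s),\min\{b(s),x_j(s-t_j)\}\},\qquad t_j\le s<t_{j+1}.
$$
The law $\mu$ of $x$ is a factor of a marked Poisson process, so it is mixing. With positive probability, a single gap covers a given bounded interval with a margin of 1 on each side, and its shifted mark approximates a given path there. So $\mu$ has full support, and Assumption A.1 holds. This infinite-dimensional example shows that Theorem 2.2(b) applies to some systems within the ergodic setting of ref. [1].

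## 5. Concluding remarks

We have determined, up to constants at each fixed small tolerance, the dimension needed to make matrix mechanical data assimilation accurate in every state. When (C) fails, the dimension must grow with the sampling rate, and neither changing the basis nor restoring unitarity avoids this. A second Kraus operator does avoid it, at the price of working with mixed states. We have not determined how $C_\varepsilon$ depends on $\varepsilon$, nor whether the subspaces of Theorem 2.2 can be learned efficiently from data.

## Appendix A. Assumptions

**Assumption A.1.**

(a) $\Phi^t$ is a continuous flow on a compact metric space $(X,d)$.

(b) $\mu$ is an invariant Borel probability measure with support $X$.

(c) The set of equilibria and periodic points is $\mu$-null.

Every ergodic measure not carried by one closed orbit satisfies these conditions on its support. They imply that every orbit is null, since a nonperiodic orbit is a disjoint union of infinitely many sets of equal measure.

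The set $\Lambda$ is compact in $C(X)$ and has dense linear span. We also use two classical results.

*Stinespring's theorem* [16]. A positive unital map $\theta:C(X)\to\mathbb M_L$ has the form $\theta(f)=p\,\varpi(f)p$, where $\varpi$ is a unital $*$-representation on a space containing $\mathbb C^L$ and $p$ projects onto $\mathbb C^L$.

*The Whitney–Bebutov flow box theorem* [17, Chapter V]. If $x$ is not an equilibrium, there are $a>0$ and a closed set $\Sigma\ni x$ such that $(y,s)\mapsto\Phi^sy$ is a homeomorphism from $\Sigma\times[-a,a]$ onto a neighborhood of $x$.

If $x$ is not periodic, $a$ may be made as large as desired by shrinking $\Sigma$. Otherwise there would be returns to $\Sigma$, starting and ending arbitrarily near $x$, at times bounded away from $0$ and $\infty$. Their limit would make $x$ periodic.

## Appendix B. Lower bound on the dimension

We prove a statement that does not involve $\mu$. Let $X$ have at least two points. Let $\mathcal D\subseteq C(X;\mathbb R)$ be a family whose time translates separate points. Consider a sequence of schemes $(\theta_k,T_k)$, of dimensions $L_k$ and sampling intervals $\Delta t_k$, such that

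1. the forecast errors $\mathcal E_{\rm f}$ tend to zero;
2. $\|\theta_k(e^2)-\theta_k(e)^2\|\to0$ for each $e\in\mathcal D$;
3. $\liminf_k\|\theta_k(g)\|>0$ for each nonzero continuous $g\ge0$.

**Proposition B.1.** *If (C) fails, then $\liminf_kL_k\Delta t_k>0$.*

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 2.1.* If the theorem were false, there would be schemes with errors tending to zero and $L_k\Delta t_k\to0$. Take $\mathcal D=\{e\in\Lambda:e\ge\frac12\}$. Setting $f=e$ in $\mathcal E_{\rm a}$ gives $\|\theta_k(e^2)-\theta_k(e)^2\|\le\mathcal E_{\rm a}$, which is condition 2. Since $\mathcal E_0\to0$, we have $\liminf\|\theta_k(g)\|\ge\int g\,d\mu>0$, which is condition 3. This contradicts Proposition B.1. ∎

Below we suppress $k$ and write $A\approx B$ for $\|A-B\|\to0$.

### B.1. Reduction to unitary evolution

**Lemma B.2.** *Assume conditions 1–3 and $\Delta t\to0$. There are unitaries $V\in\mathbb M_L$ such that*
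$$
\theta(fg)\approx\theta(f)\theta(g),\qquad V^n\theta(f)V^{-n}\approx\theta(U^{n\Delta t}f),\tag{B.1}
$$
*uniformly for $f,g$ in compact subsets of $C(X)$ and $n\Delta t$ in bounded sets. Moreover, $\|\theta(g)\|\to\|g\|_\infty$ for $g\ge0$.*

*Proof.* **Multiplicativity.** In Stinespring's notation, put $q(f)=\|(1-p)\varpi(f)p\|$. This seminorm is bounded by $\|f\|_\infty$ and satisfies
$$
\|\theta(fg)-\theta(f)\theta(g)\|\le q(\bar f)q(g),\qquad q(fg)\le q(f)\|g\|_\infty+\|f\|_\infty q(g).
$$
For real $f$, we have $q(f)^2=\|\theta(f^2)-\theta(f)^2\|$. Hence $\mathcal M=\{f:q(f)+q(\bar f)\to0\}$ is a unital $C^*$-subalgebra containing $\mathcal D$.

Let $f\in\mathcal M$ be real, $x\in X$, and $\eta>0$. Choose a nonzero $g\ge0$ supported where $|f-f(x)|\le\eta$. Positivity gives
$$
\|(\theta(f)-f(x))\theta(g)\|\le\eta\|\theta(g)\|+o(1).
$$
By condition 3, and since $\eta$ is arbitrary,
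$$
\operatorname{dist}(f(x),\operatorname{spec}\theta(f))\to0.\tag{B.2}
$$
Apply this to a nonconstant element of $\mathcal D$, approximate that element by a Lipschitz function, and rescale affinely. We obtain $f_0\in\Lambda$ and $\beta>0$ such that the numerical range of $\theta(f_0)$ eventually has length at least $\beta$.

**Singular values.** Write $\epsilon=\mathcal E_{\rm f}$ and $N=\lfloor1/\Delta t\rfloor$. For large $k$, the matrix $T$ is invertible. Fix $0\le n\le N$. For unit vectors $v$, put
$$
m(v)=\|T^{*n}v\|^2,\qquad y(v)=\langle v,\theta(U^{n\Delta t}f_0)v\rangle .
$$
The expectation of $\theta(f_0)$ in the unit vector $T^{*n}v/\sqrt{m(v)}$ differs from $y(v)$ by at most $\epsilon$. These vectors exhaust the unit sphere, so the range of $y$ is an interval of length at least $\beta-2\epsilon$.

Applying the forecast bound to $vv^*$, to $ww^*$, and to their average gives
$$
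\frac{|m(v)-m(w)|}{m(v)+m(w)}\,|y(v)-y(w)|\le4\epsilon .
$$
For large $k$ and any $v,w$, there is a unit vector $u$ such that $y(u)$ is at distance at least $\beta/5$ from both $y(v)$ and $y(w)$. Comparing $v$ and $w$ with $u$ yields $m(v)/m(w)=1+O(\epsilon/\beta)$.

Rescale $T$ so that $|\det T|=1$, which does not change the forecast step. All singular values of $T^n$ are then $1+o(1)$, uniformly for $0\le n\le N$.

**The unitary.** Put
$$
G=\Big(\frac1N\sum_{n=0}^{N-1}T^nT^{*n}\Big)^{1/2}\approx I,\qquad A=G^{-1}TG .
$$
Then
$$
AA^*-I=N^{-1}G^{-1}(T^NT^{*N}-I)G^{-1}=o(1/N).
$$
The unitary polar factor $V$ of $A$ thus satisfies $\|A-V\|=o(1/N)$. Consequently $V^n\approx A^n\approx T^n$, uniformly for $0\le n\le N$.

Condition 1 now gives the second relation in (B.1) for $f\in\Lambda$ and $0\le n\le N$. By linearity and boundedness it holds for all $f\in C(X)$, uniformly on compact sets. Since $N\Delta t\ge\frac12$, a bounded number of iterations extends it to bounded $n\Delta t\ge0$. Applying it to $U^{-n\Delta t}f$ handles negative times.

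Choosing $n$ with $n\Delta t\to t$, we deduce $q(U^te)\to0$ for all $e\in\mathcal D$ and $t\in\mathbb R$. The Stone–Weierstrass theorem gives $\mathcal M=C(X)$. This proves the first relation in (B.1), and (B.2) gives the last claim. ∎

### B.2. Proof of Proposition B.1

Suppose, after passing to a subsequence, that $L\Delta t\to0$. Then $\Delta t\to0$, and Lemma B.2 applies.

**Step 1: local time coordinates.** Let $S\ne X$ be isolated and contain all equilibria. If $S=\varnothing$, put $g=1$. Otherwise, choose $r>0$ so that $\{d(\cdot,S)\le2r\}$ isolates $S$. Choose a continuous $g:X\to[0,1]$ that vanishes where $d(\cdot,S)\le r$ and equals 1 where $d(\cdot,S)\ge2r$.

In both cases, $\operatorname{supp}g$ is disjoint from $S$, and every orbit outside $S$ meets the interior $O$ of $\{g=1\}$. In particular, $\|g\|_\infty=1$.

By the flow box theorem and compactness, $\operatorname{supp}g$ has an open cover $B_1,\dots,B_m$ with the following properties. There are $s_0>0$, times $t_a$, and real functions $\tau_a\in C(X)$ such that
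$$
\Phi^{t_a}B_a\subseteq O,\qquad \tau_a(\Phi^sx)=\tau_a(x)+s\quad(x\in B_a,\ |s|\le s_0).
$$
Here $\tau_a$ is the time coordinate of a flow box, extended continuously to $X$. Write $g=\sum_a\chi_a$, with $\chi_a\ge0$ continuous and supported in $B_a$.

Set $\eta=1/(100m)$. Choose $s_1\in(0,s_0]$ such that $\|U^s\chi_a-\chi_a\|_\infty\le\eta/2$ for all $a$ and $|s|\le s_1$. Put
$$
\Omega=\frac{16}{\pi s_1\eta},\qquad u_a=\chi_a\exp(2i\Omega\tau_a).
$$
The identity for $\tau_a$ holds whenever $x$ or $\Phi^sx$ lies in $B_a$. Therefore
$$
\|U^su_a-\exp(2i\Omega s)u_a\|_\infty\le\eta/2,\qquad |s|\le s_1.\tag{B.3}
$$
None of these choices depends on $k$.

**Step 2: spectral windows.** Let $J=\lfloor2\pi/(\Omega\Delta t)\rfloor$. Let $\kappa(\vartheta)=\max\{0,1-J|\vartheta|/(2\pi)\}$ on $[-\pi,\pi]$, extended periodically. Define
$$
K_j=\kappa(\arg V-2\pi j/J),\qquad j\in\mathbb Z/J\mathbb Z .
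$$
Then $0\le K_j\le I$ and $(K_{j-1}+K_j+K_{j+1})K_j=K_j$.

The Fourier coefficients of $\kappa$ are $c_n=J^{-1}\big(\sin(\pi n/J)/(\pi n/J)\big)^2$. They are nonnegative and sum to 1. Since $c_n\le J/(\pi n)^2$,
$$
\sum_{|n|\Delta t>s_1}c_n\le\frac4{\pi\Omega s_1}+o(1)=\frac\eta4+o(1).\tag{B.4}
$$
Call $j$ *occupied* if $\|\theta(g)K_j\|\ge\frac18$. All $o(1)$ terms below are uniform in $j$.

**Step 3: some window is occupied.** Let $\bar A=\sum_nc_nV^n\theta(g)V^{-n}$. By (B.1), (B.4), and the choice of $s_1$,
$$
\|\bar A-\theta(g)\|\le m\eta+o(1)=0.01+o(1).
$$
In an eigenbasis of $V$, the matrix $\bar A$ is obtained from $\theta(g)$ by multiplying its entries by $\kappa(\vartheta-\vartheta')$, where $\vartheta,\vartheta'$ are the corresponding eigenvalue arguments.

Let $P_j$ be the spectral projection of $V$ for the half-open arc of length $2\pi/J$ centered at $2\pi j/J$. Then $\bar A$ is cyclically block tridiagonal with respect to the $P_j$, so $\|\bar A\|\le3\max_j\|\bar AP_j\|$. Also $\|\theta(g)P_j\|\le2\|\theta(g)K_j\|$, because $K_j\ge\frac12$ on $\operatorname{ran}P_j$. Since $\|\theta(g)\|\to1$,
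$$
\max_j\|\theta(g)K_j\|\ge\tfrac12\big(\tfrac{0.99}3-0.01\big)-o(1)>\tfrac18
$$
for large $k$.

**Step 4: raising the frequency.** Choose integers $n_a$ with $n_a\Delta t\to t_a$, and define contractions $b_a=V^{-n_a}\theta(u_a)$. By (B.1), $b_a\approx\theta(U^{-t_a}u_a)V^{-n_a}$, and $U^{-t_a}u_a$ is supported in $O$. Hence
$$
\theta(g)b_a\approx b_a,\qquad b_a^*b_a\approx\theta(\chi_a)^2.\tag{B.5}
$$
Expanding $\kappa$ in its Fourier series gives
$$
K_{j+2}b_a-b_aK_j=\sum_nc_n\,e^{-2\pi i(j+2)n/J}\big(V^nb_a-e^{4\pi in/J}b_aV^n\big).
$$
For $|n|\Delta t\le s_1$, the bracket has norm at most $\eta/2+o(1)$, by (B.1), (B.3), and $2\pi/(J\Delta t)\to\Omega$. For other $n$, its norm is at most 2. Thus (B.4) gives
$$
\|K_{j+2}b_a-b_aK_j\|\le\eta+o(1).\tag{B.6}
$$

**Step 5: counting.** Let $j$ be occupied. For some $a$, we have $\|\theta(\chi_a)K_j\|\ge1/(8m)$. By (B.5), the matrix $w=b_aK_j$ satisfies
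$$
\|w\|\ge\frac1{8m}-o(1),\qquad\theta(g)w\approx w .
$$
Put $K'=K_{j+1}+K_{j+2}+K_{j+3}$. Since $w=b_a(K_{j-1}+K_j+K_{j+1})K_j$, three applications of (B.6) give $\|K'w-w\|\le3\eta+o(1)$. Hence $\|\theta(g)K'w-w\|\le3\eta+o(1)$, and
$$
\|\theta(g)K'\|\ge1-24m\eta-o(1)=0.76-o(1).
$$
For large $k$, one of $j+1$, $j+2$, $j+3$ is therefore occupied.

Starting from Step 3 and going around the circle, we find at least $J/3$ occupied windows. Each has $K_j\ne0$, and each eigenvalue of $V$ contributes to at most two of the $K_j$. Thus $L\ge J/6$, so $L\Delta t\ge\pi/(3\Omega)-o(1)$. This is a contradiction. ∎

**Remark B.3.** The analysis step entered only through condition 2. This has two consequences.

First, Theorem 2.1 remains true if $\mathcal E_{\rm a}$ is tested only on pairs $e=f\in\mathcal D$ and states with $\nu_\rho(e)>0$. Here $\mathcal D$ may be any fixed family of continuous likelihoods whose time translates separate points, and the constants then depend on $\mathcal D$.

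Second, the theorem remains true if the update conjugates by $\theta(\sqrt e)$ and renormalizes. To see this, let $f$ be $\frac12$-Lipschitz with values in $[\frac34,1]$, and take $e=f^2$. A probability measure on $[\frac34,1]$ with moments $m_j$ satisfies
$$
\operatorname{Var}\le m_3/m_2-m_1\le4\operatorname{Var}.
$$
In a vector state $v$, the computed and exact posterior means of $f$ are the values of $m_3/m_2$ for two measures with the same mean. These are the spectral measure of $\theta(f)$ and the law of $f$ under $\nu_{vv^*}$.

Put $\epsilon=\mathcal E_{\rm a}$ and $D=\theta(f^2)-\theta(f)^2\ge0$. If $v$ lies in a spectral subspace of $\theta(f)$ of width $\sqrt\epsilon$, it follows that
$$
\langle v,Dv\rangle\le\operatorname{Var}_{\nu_{vv^*}}(f)\le2\epsilon .
$$
The norm of a positive matrix is at most the sum of the norms of its diagonal blocks. There are $O(\epsilon^{-1/2})$ blocks, so $\|D\|=O(\sqrt\epsilon)$, which gives condition 2.

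## Appendix C. Finite-dimensional approximation

A *representation* will mean a Hilbert space carrying a unital $*$-representation $\pi$ of $C(X)$ and a strongly continuous unitary group $U^t$. We extend $\pi$ to bounded Borel functions. The representation is *covariant* if $U^t\pi(f)U^{-t}=\pi(f\circ\Phi^t)$.

For an operator $A$ between two representations, put
$$
\operatorname{def}(A)=\sup_{f\in\Lambda,\ |t|\le1}\max\{\|A\pi(f)-\pi(f)A\|,\ \|AU^t-U^tA\|\}.
$$
Define $\operatorname{def}_{\Delta t}$ by restricting $t$ to $\Delta t\,\mathbb Z$. Both are seminorms, are invariant under adjoints, and obey the Leibniz inequality for products. The constants in $O(\delta)$ are absolute.

### C.1. From almost commuting projections to schemes

**Lemma C.1.** *Let $\Pi$ be a finite-rank projection in a covariant representation, with $\operatorname{def}_{\Delta t}(\Pi)\le\delta\le1/100$. There is a projection $\Pi'$ of the same rank, with $\|\Pi'-\Pi\|\le2\delta$, whose projected scheme has $\mathcal E_{\rm f},\mathcal E_{\rm a}\le100\delta$. It fixes every $U$-invariant vector in $\operatorname{ran}\Pi$. If $\operatorname{def}(\Pi)\le\delta$, one such $\Pi'$ works for all $\Delta t\in(0,1]$.*

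*Proof.* With $N=\lfloor1/\Delta t\rfloor$, set $A=N^{-1}\sum_{n=0}^{N-1}U^{n\Delta t}\Pi U^{-n\Delta t}$. For the last assertion, use $A=\int_0^1U^t\Pi U^{-t}\,dt$ instead. In both cases, $\|A-\Pi\|\le\delta$, and telescoping gives $\|[A,U^{\Delta t}]\|\le2\delta\Delta t$.

The spectrum of $A$ lies in $[0,\delta]\cup[1-\delta,1]$. Let $\Pi'$ be the spectral projection for the second interval. Then $\|\Pi'-\Pi\|\le2\delta<1$, so the ranks agree. Invariant vectors in $\operatorname{ran}\Pi$ are fixed by $A$, hence by $\Pi'$.

We have $\|[\Pi',\pi f]\|\le5\delta$ for $f\in\Lambda$. Integrating the resolvent of $A$ over $|z-1|=\frac12$ gives $\|[\Pi',U^{\Delta t}]\|\le16\delta\Delta t$. For the projected scheme $(\theta,T)$ of $\Pi'$, telescoping therefore yields
$$
\|T^{*n}-U^{-n\Delta t}\Pi'\|\le16\delta,\qquad 0\le n\le N .
$$
Hence $\|T^n\theta(f)T^{*n}-\theta(U^{n\Delta t}f)\|\le32\delta$ for $f\in\Lambda$, including $f=1$. It follows that $T$ is invertible and $\mathcal E_{\rm f}\le64\delta/(1-32\delta)\le100\delta$.

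If $e\in\Lambda$ and $e\ge\frac12$, then $\sqrt e\in\Lambda$. Thus
$$
\|\theta(\sqrt e)-\pi(\sqrt e)\Pi'\|\le5\delta,\qquad\|\theta(e)-\theta(\sqrt e)^2\|\le25\delta^2 .
$$
Since $\|\sqrt B-\sqrt C\|\le\|B-C\|^{1/2}$ for positive operators, $\|\sqrt{\theta(e)}-\pi(\sqrt e)\Pi'\|\le10\delta$. So $\sqrt{\theta(e)}\,\theta(f)\sqrt{\theta(e)}$ is within $20\delta$ of $\theta(ef)$, and $\mathcal E_{\rm a}\le40\delta$. The same estimates cover the variant in Remark B.3. ∎

### C.2. Moving between representations

Fix $\delta\in(0,\frac1{10}]$ and put $R=\delta^{-2}$. Choose $r>0$ so that
$$
d(x,y)\le r\ \Longrightarrow\ d(\Phi^sx,\Phi^sy)\le\delta\quad(|s|\le R).\tag{C.1}
$$
Call a representation *$\delta$-covariant* if $\|U^s\pi(f)U^{-s}-\pi(f\circ\Phi^s)\|\le\delta$ for all $f\in\Lambda$ and $|s|\le R$.

For $x\in X$, let $\mathcal L_x=L^2(\mathbb R;\ell^2)$ carry the covariant representation
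$$
(\pi(f)\xi)(s)=f(\Phi^sx)\xi(s),\qquad(U^t\xi)(s)=\xi(s+t).
$$

**Lemma C.2.** *Let $\mathcal H$ be a separable $\delta$-covariant representation with $\pi(1_S)=I$ for a closed set $S$. Suppose that every point of $S$ is within $r$ of one of $x_1,\dots,x_p$. Then there is an isometry $W:\mathcal H\to\bigoplus_i\mathcal L_{x_i}$ with $\operatorname{def}(W)\le2\delta$, whose range consists of functions supported in $[-R,R]$.*

*Proof.* Partition $S$ into Borel sets $B_i$ lying within distance $r$ of $x_i$. Embed $\mathcal H$ in $\ell^2$, put $w=(2R)^{-1/2}1_{[-R,R]}$, and define the isometry
$$
(W\xi)_i(s)=w(s)\,\pi(1_{B_i})U^s\xi .
$$
For $|t|\le1$, we have $\|WU^t-U^tW\|\le\|w-w(\cdot+t)\|_2\le\delta$.

In $W\pi(f)$, replacing $U^s\pi(f)$ by $\pi(f\circ\Phi^s)U^s$ costs at most $\delta$ in norm. By (C.1), replacing $f\circ\Phi^s$ on $B_i$ by $f(\Phi^sx_i)$ costs at most another $\delta$. The result is $\pi(f)W$. ∎

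We will use the following perturbation twice. Let $Q$ be a finite-rank projection and $M$ a finite-dimensional subspace with $\|(I-Q)|_M\|\le\sigma<1$. Writing $P_M$ for the projection onto $M$, set
$$
Q'=Q-P_{QM}+P_M.\tag{C.2}
$$
The space $\operatorname{ran}Q\ominus QM$ is orthogonal to $M$, and $\dim QM=\dim M$. So $Q'$ is a projection of the same rank as $Q$, its range contains $M$, and $\|Q'-Q\|=\|(I-P_{QM})P_M\|\le\sigma$.

**Lemma C.3.** *Suppose that Assumption A.1 holds. Let $\mathcal H$ be a separable $\delta$-covariant representation and $W:H\to\mathcal H$ an isometry with $\operatorname{def}(W)\le3\delta$. Let $M\subset H$ be finite-dimensional, and let $P$ be a finite-rank projection on $\mathcal H$ with $\|(I-P)W|_M\|\le\delta$. Then there is a projection $\Pi$ on $H$, of the same rank as $P$, with $M\subseteq\operatorname{ran}\Pi$ and*
$$
\operatorname{def}(\Pi)\le\operatorname{def}(P)+O(\delta),\qquad
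\operatorname{def}_{\Delta t}(\Pi)\le\operatorname{def}_{\Delta t}(P)+O(\delta).
$$

*Proof.* By Assumption A.1, $X$ has a finite $r$-net $\{x_i\}$ of nonperiodic points on distinct orbits. Let $W':\mathcal H\to\bigoplus_i\mathcal L_{x_i}$ be given by Lemma C.2.

Take flow boxes $\Sigma_i\times[-R-1,R+1]$ at the $x_i$. Shrink the $\Sigma_i$ until the boxes are disjoint and each $\Sigma_i$ lies within $r$ of $x_i$. Since orbits are null, we can also arrange that the union $B$ of the boxes satisfies $\|1_Bv\|\le\delta\|v\|$ for all $v\in M$.

By invariance, $\mu$ has the form $\nu_i\otimes ds$ on the $i$th box. The measure $\nu_i$ is nonzero because $\mu$ has full support, and non-atomic because orbits are null. Identify $L^2(\nu_i)$ with $\ell^2$. Then $(\iota\xi)(\Phi^sy)=\xi_i(s)(y)$ defines an isometry into $L^2(B)$ on functions supported in $[-R-1,R+1]$.

On functions supported in $[-R,R]$, the map $\iota$ intertwines $U^t$ exactly for $|t|\le1$, and $\pi(f)$ up to $\delta$. Thus $Y=\iota W':\mathcal H\to H$ is an isometry with $\operatorname{def}(Y)\le3\delta$.

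It remains to move $YWM$ back to $M$. Put $G=YW$ and $D=G(I-GG^*)$. Then $G$ is an isometry, and $D$ is a partial isometry with orthogonal initial and final spaces. Hence
$$
Z=D+D^*+I-D^*D-DD^*
$$
is a unitary that exchanges $v$ and $Gv$ for each $v\in\ker G^*$. It is a fixed polynomial in $G$ and $G^*$, so $\operatorname{def}(Z)=O(\delta)$.

For $v\in M$, we have $\|G^*v\|\le\|1_Bv\|\le\delta\|v\|$, and therefore $\|ZGv-v\|\le2\delta\|v\|$. The projection $Q=ZYPY^*Z^*$ thus satisfies $\|(I-Q)|_M\|\le3\delta$. It has the rank of $P$, and the Leibniz inequality gives the required defect bounds. Apply (C.2) to obtain $\Pi$. ∎

### C.3. Proof of Theorem 2.2(a)

By Poincaré recurrence and full support, there is a finite $r$-net of recurrent points $x_i$. Let $W_0:H\to\bigoplus_i\mathcal L_{x_i}$ be given by Lemma C.2. Choose times $\ell_i>2R+2$ with $d(\Phi^{\ell_i}x_i,x_i)<r$. For small $\Delta t$, the same inequality holds for $\ell_i'=\lceil\ell_i/\Delta t\rceil\Delta t$.

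Define $\gamma_i(s)=\Phi^sx_i$ for $0\le s<\ell_i'$, and extend it periodically. Let
$$
\mathcal H=\bigoplus_iL^2(\mathbb R/\ell_i'\mathbb Z;\ell^2),
$$
where $U^t$ acts by translation and $\pi(f)$ by multiplication by $f\circ\gamma_i$. An interval of length at most $R$ crosses at most one jump of $\gamma_i$. By (C.1), $\mathcal H$ is therefore $\delta$-covariant, and $d(\gamma_i(s),\Phi^sx_i)\le\delta$ for $|s|\le R$. Wrapping $[-R-1,R+1]$ onto each circle turns $W_0$ into an isometry $W:H\to\mathcal H$ with $\operatorname{def}(W)\le3\delta$.

Let $P$ project onto the functions that are constant on each cell $[j\Delta t,(j+1)\Delta t)$ and take values in the first $q$ coordinates of $\ell^2$. It commutes with $U^{\Delta t}$. The vector $W_0\mathbf 1$ does not depend on $\Delta t$, and the flow is uniformly continuous. We can therefore fix $q$ and $\Delta t_0\in(0,1]$ such that, for all $\Delta t\le\Delta t_0$,
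$$
\|(I-P)W\mathbf 1\|\le\delta,\qquad\operatorname{def}_{\Delta t}(P)\le\delta,\qquad\operatorname{rank}P\le\frac{q\sum_i(\ell_i+1)}{\Delta t}.
$$
Lemma C.3 gives a projection $\Pi$ on $H$ of this rank, fixing $\mathbf 1$, with $\operatorname{def}_{\Delta t}(\Pi)=O(\delta)$.

If $\Delta t>\Delta t_0$, use the projection built for the interval $\Delta t/\lceil\Delta t/\Delta t_0\rceil$. This interval divides $\Delta t$ and lies in $(\Delta t_0/2,\Delta t_0]$, so the defect bound persists and the rank is bounded. In either case, Lemma C.1 completes the proof once $\delta$ is a small enough multiple of $\varepsilon$. ∎

### C.4. Proof of Theorem 2.2(b)

We first record a standard lemma on quasi-central approximate units (cf. ref. [11]).

**Lemma C.4.** *Let $M$ be a finite-dimensional subspace of a separable representation. There is a finite-rank operator $0\le F\le I$, equal to $I$ on $M$, such that $F$ and $(F-F^2)^{1/2}$ both have defect at most $\delta$.*

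*Proof.* Take finite-rank projections $Q_n\uparrow I$ whose ranges contain $M$. Write the operators $\pi(f)$ and $U^t$ as $A_z$, with $z$ in the compact space $\mathcal Z=\Lambda\sqcup[-1,1]$. The maps $z\mapsto[Q_n,A_z]$ form a bounded sequence in $C(\mathcal Z;\mathcal K)$, where $\mathcal K$ denotes the compact operators.

For each $z$, these commutators tend to zero strongly, hence weakly in $\mathcal K$. Embed $C(\mathcal Z;\mathcal K)$ in the continuous functions on the product of $\mathcal Z$ and the dual unit ball of $\mathcal K$. Dominated convergence then shows that the sequence tends to zero weakly.

By Mazur's theorem, convex combinations $F$ of the $Q_n$ have arbitrarily small defect. Uniform polynomial approximation of $\sqrt{s-s^2}$ on $[0,1]$ gives the second bound. ∎

**Proposition C.5.** *Assume (C). Let $\mathcal H$ be a separable covariant representation and $M\subset\mathcal H$ finite-dimensional. There are a finite direct sum $\mathcal L$ of representations $\mathcal L_x$ and a finite-rank projection $P$ on $\mathcal H\oplus\mathcal L$ such that $M\subseteq\operatorname{ran}P$ and $\operatorname{def}(P)=O(\delta)$.*

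*Proof.* **A chain of invariant sets.** Let $S_0$ be the set of equilibria, which is nonempty by (C). Let $S_{k+1}$ be the largest invariant subset of $\{d(\cdot,S_k)\le r/2\}$. These compact sets increase and converge in the Hausdorff metric to $S_\infty=\overline{\bigcup_kS_k}$.

For large $k$, the closed $r/4$-neighborhood of $S_\infty$ lies in $\{d(\cdot,S_k)\le r/2\}$. Its largest invariant subset thus contains $S_\infty$ and is contained in $S_{k+1}$. So $S_\infty=S_{k+1}$ is isolated, and (C) gives $S_n=X$ for some $n\ge1$.

Put $\mathcal H_n=\mathcal H$. Every point of $S_k$ is within $r$ of a fixed finite subset of $S_{k-1}$. Applying Lemma C.2 successively gives isometries
$$
W_k:\mathcal H_k\to\mathcal H_{k-1},\qquad\operatorname{def}(W_k)\le2\delta,\qquad k=n,\dots,1 .
$$
Here $\mathcal H_{k-1}$ is a finite sum of representations $\mathcal L_x$ with $x\in S_{k-1}$. Invariance of $S_{k-1}$ gives $\pi(1_{S_{k-1}})=I$ on it, as the next application requires.

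**Finite-rank cutoffs.** Use Lemma C.4 to choose $F_n$ on $\mathcal H_n$ equal to $I$ on $M$. Then, for $k=n-1,\dots,1$, choose $F_k$ on $\mathcal H_k$ equal to $I$ on $M_k=W_{k+1}\operatorname{ran}F_{k+1}$.

On $\mathcal H_0$ we can choose a projection instead. Each $\pi(f)$ acts as a scalar on each summand of $\mathcal H_0$, because the base points are equilibria. Let $Z_{ij}$ project onto the functions in the $i$th summand whose Fourier transforms are supported in $[j\delta,(j+1)\delta)$. Put $M_0=W_1\operatorname{ran}F_1$, and let $Q$ project onto $\sum_{i,\,|j|\le J}Z_{ij}M_0$.

The projection $Q$ has finite rank and commutes with every $Z_{ij}$, so $\operatorname{def}(Q)\le\delta$. For large $J$, we have $\|(I-Q)|_{M_0}\|\le\delta$. By (C.2), there is a finite-rank projection $F_0$, equal to $I$ on $M_0$, with $\operatorname{def}(F_0)\le3\delta$.

**The projection.** Put $M_n=0$ and $E_k=\operatorname{ran}F_k\ominus M_k$. The space $E_k$ is invariant under $F_k$. For $k\ge1$, the map
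$$
v\mapsto F_k^{1/2}v\ \oplus\ W_k(I-F_k)^{1/2}v
$$
is an isometry from $E_k$ into $E_k\oplus M_{k-1}\subseteq\mathcal H_k\oplus\mathcal H_{k-1}$. The ranges of these isometries are orthogonal to one another and to $E_0$.

Let $P$ be the projection on $\bigoplus_{k=0}^n\mathcal H_k$ onto the sum of these ranges and $E_0$. Adding the range projections shows that $P$ is block tridiagonal, with
$$
P_{kk}=F_k-W_{k+1}F_{k+1}W_{k+1}^*,\qquad P_{k-1,k}=P_{k,k-1}^*=W_k(F_k-F_k^2)^{1/2}.
$$
The subtracted term is absent for $k=n$. Every block has defect $O(\delta)$. Since there are only three block diagonals, $\operatorname{def}(P)=O(\delta)$, independently of $n$. Finally, $F_n=I$ on $M$, so $P$ fixes $M$. ∎

To prove Theorem 2.2(b), take $\delta_j\to0$ and increasing finite-dimensional subspaces $M^{(j)}\ni\mathbf 1$ with dense union in $H$. Apply Proposition C.5 with $\mathcal H=H$. Then apply Lemma C.3 with $W$ the inclusion of $H$ in $H\oplus\mathcal L$. This gives projections on $H$ whose ranges contain $M^{(j)}$ and whose defects are $O(\delta_j)$. The last assertion of Lemma C.1 changes them by $O(\delta_j)$ in norm and yields the required $\Pi_j$. ∎

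### C.5. Remaining proofs

*Proof of Corollary 2.3.* For real $f$,
$$
\|\pi_L(f^2)-(\pi_Lf)^2\|=\|[\Pi,\pi f]\|^2 .
$$
A square matrix and its adjoint have the same singular values, so also
$$
\|\Pi-U_L^{(t)}U_L^{(t)*}\|=\|[\Pi,U^t]\|^2 .
$$
Assume $\varepsilon_0\le1$ and put $c_1=(\varepsilon_0/100)^2$. If both inequalities failed, we would have $\operatorname{def}(\Pi)\le\varepsilon_0/100$. Lemma C.1 would then give schemes of one fixed dimension with error at most $\varepsilon_0$ for every $\Delta t$. This contradicts Theorem 2.1. ∎

*Proof of Theorem 2.4.* Assume (C), and consider the faithful covariant representation $\bigoplus_{x\in X}\mathcal L_x$. Any finitely many vectors are approximated by vectors in a subrepresentation $\mathcal H$ that involves finitely many $x$ and finitely many coordinates of $\ell^2$. The orthogonal complement of $\mathcal H$ contains a copy of every finite sum of the $\mathcal L_x$. Proposition C.5 therefore supplies projections of arbitrarily small defect that fix the approximating vectors. Since $\Lambda$ has dense span, the flow is quasi-diagonal.

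Conversely, suppose that the flow is quasi-diagonal and (C) fails. Then $X$ has at least two points. Since $C(X)$ is separable, countably many unit vectors determine the norms of all $\pi f$ in the given faithful representation. Since $\Lambda$ is compact, there are finite-rank projections $P_k$ with $\operatorname{def}(P_k)\to0$ and $P_kv\to v$ for each of these vectors.

Apply Lemma C.1 with $\Delta t_k=1/(k\operatorname{rank}P_k)$. The resulting schemes satisfy conditions 1–3 of Appendix B, and $L_k\Delta t_k\to0$. This contradicts Proposition B.1. ∎

*Proof of Proposition 2.5.* By Theorem 2.2(a), there are schemes with sampling intervals $h=h_k\to0$ and errors tending to zero. They satisfy conditions 1–3 of Appendix B. Let $V$ be the unitaries from Lemma B.2.

For $\Delta t\le h$, the result of $n$ steps of the proposed channel is the average of $V^{-j}\rho V^j$, where $j$ is binomial with parameters $n$ and $\Delta t/h$. If $n\Delta t\le1$, the random time $jh$ has mean $n\Delta t$ and variance at most $h$. By Chebyshev's inequality, $|jh-n\Delta t|\le h^{1/3}$ with probability at least $1-h^{1/3}$.

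By (B.1) and uniform continuity of the flow, the forecast error tends to zero as $k\to\infty$, uniformly over $\Delta t\le h_k$. The errors $\mathcal E_{\rm a}$ and $\mathcal E_0$ depend only on $\theta$ and also tend to zero. Any sufficiently large $k$ gives the result. ∎
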